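# Second-Order Error Estimates, Uniform in the Iteration, for the Fast Proximal Gradient Method in Dynamic Mean Field Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Lai, Li and Osher proved that the $k$-th iterate of their staggered-grid FISTA method for mean field planning lies within $C_kh$ of the continuous iterate in the discrete $L^2$ norm. Their constant comes from an exponentially growing recursion, and they assume bounds on the discrete iterates. For smooth data and a convergent continuous iteration, we prove the bound $Ch^2$ in the maximum norm, with $C$ independent of $k$ and with no assumption on the discrete iterates. It holds for all $k$ when the interaction cost has positive second derivative, and for $k\le h^{-b}$, with $b$ arbitrary, in optimal transport. The order is sharp, and the error has a complete expansion in even powers of the mesh sizes. We also prove that the continuous iteration converges from every smooth feasible initial guess near the solution, and we obtain second-order estimates for the discrete minimizers.

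## 1. Introduction

In mean field planning (MFP), a large population is steered from a density $\rho_0$ to a density $\rho_1$ at the least total cost. Write $z=(\rho,m)$ for the density and the flux, and let $\Omega=[0,1]^D$. The problem is

$$\min_{z\in\mathcal C}\ \mathcal Y(z):=\int_0^1\!\!\int_\Omega Y(z,x)\,dx\,dt,\qquad Y(z,x)=\frac{|m|^2}{2\rho}+F(\rho)+Q(x)\rho. \tag{1.1}$$

Here $\mathcal C$ is the affine set of solutions of $\partial_t\rho+\operatorname{div}_xm=0$ with no flux through $\partial\Omega$ and with endpoints $\rho_0,\rho_1$. The choice $F=Q=0$ gives dynamic optimal transport (OT) [6].

One group of convergence results compares discrete and continuous solutions. Finite differences for the optimality system were studied in [1], and Lavenant [12] proved convergence without rates for a class of OT discretizations. When the OT solution is smooth and positive, the schemes of [7, 15] approximate the cost to first order. Ishida and Lavenant [9] obtained order $1/2$ for arbitrary measures with a dual scheme. Rates for displacement monotone mean field games are given in [13].

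A second group follows the optimization algorithm. Yu, Lai, Li and Osher [20] apply FISTA [5] to (1.1) on a staggered grid of the kind used in [16]. Their main theorem bounds the difference $E^{(k)}$ between the discrete and continuous iterates by

$$\|E^{(k)}\|_2\le C_k\,h. \tag{1.2}$$

It assumes $C^2$ continuous iterates, and that both sequences stay in a region where the gradient of $Y$ is Lipschitz. The constant is multiplied by a factor larger than one at every step, so (1.2) gives no information when $k$ is large compared with $\log(1/h)$. Jiang [10] recently derived conditional bounds for finitely many iterations on surfaces. A conditional gradient method for games with diffusion is analyzed in [14]. We know of no earlier estimate for the method of [20] that is of second order or uniform in $k$.

There are three obstacles to a uniform estimate. Accelerated gradient methods can amplify perturbations exponentially on smooth convex problems [3]. Averaging on the staggered grid nearly annihilates oscillating arrays, so the discrete objective is not strongly convex uniformly in $h$. Finally, in OT even the continuous Hessian is degenerate.

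We first show that the continuous iterates converge faster than any power of $k$ in every Sobolev norm. The main tool is a resolvent estimate in Lagrangian coordinates. We then construct approximate discrete trajectories of arbitrarily high order, uniformly in $k$, so that a stability estimate with polynomial losses in $h$ suffices. This last device is Strang's [18]. The combination of slow growth in a high norm with decay in a low norm comes from the theory of small solutions of evolution equations [11], and one step uses a Łojasiewicz argument in the manner of [4]. The conclusion is an analogue of the mesh independence principle for Newton's method [2].

**Contributions:**

1. We replace (1.2) by $\|E^{(k)}\|_\infty\le Ch^2$ with $C$ independent of $k$, and give the full error expansion (Theorem 4.4).
2. We verify the hypothesis on the continuous iteration for all smooth feasible initial guesses near the solution, including in OT (Theorem 4.5).
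3. We prove second-order estimates for the discrete minimizers and the optimal value (Theorem 5.1).
4. Theorem 4.4 requires more smoothness than [20]. Under the hypotheses of [20] alone, we improve (1.2) to $C_kh^2$ (Proposition 5.2).

**Organization:** Section 2 fixes the models and function spaces, and Section 3 recalls the algorithm. Section 4 states and proves the main results. Section 5 treats minimizers and less regular data, and Section 6 concludes.

## 2. Review

We write $x_0=t$ and $z=(z_0,\dots,z_D)$. The operators $\nabla$ and $\operatorname{div}$ act in time and space. The gradient and Hessian of $Y$ in $z$ are $Y'=(Y_0,\dots,Y_D)$ and $Y''$. The function $F$ is smooth and convex on $(0,\infty)$, and $Y$ is extended to $\rho\le0$ as a lower semicontinuous convex function. For $w=(w^t,w^x)\in\mathbb R\times\mathbb R^D$ and $v=m/\rho$,

$$Y''w\cdot w=\frac{|w^x-vw^t|^2}{\rho}+F''(\rho)|w^t|^2. \tag{2.1}$$

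We consider two cases.

* **Case (S):** $F''>0$ on $(0,\infty)$. This covers the costs $\rho\log\rho$, $\rho^2/2$ and $1/\rho$ considered in [20].
* **Case (T):** $F''\equiv0$. This covers OT, with or without a potential $Q$.

Let $\mathbb T=(\mathbb R/2\mathbb Z)^D$ and $\mathcal M=[0,1]\times\mathbb T$. A scalar function is *symmetric* if it is even in $x_1,\dots,x_D$. A vector field is *symmetric* if, for each $d\ge1$, its $d$-th component is odd in $x_d$ and its other components are even in $x_d$. We identify objects on $[0,1]\times\Omega$ with their symmetric extensions. Thus "smooth and symmetric" means that the extension is $C^\infty$ on $\mathcal M$.

We write $|\cdot|_s$ for the $H^s(\mathcal M)$ norm, where $s\ge0$ is an integer, and $|\cdot|_\infty$ for the supremum norm. We use freely the inequalities

$$|w|_\infty\le C|w|_{D+1},\qquad |w|_r\le C|w|_0^{1-r/s}|w|_s^{r/s}\quad(0\le r\le s).$$

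Let $V$ be the orthogonal complement of the gradients in $L^2(\mathcal M)$. It consists of the divergence-free fields whose time component vanishes at $t=0,1$. Put $V^s=V\cap H^s$ and $V^\infty=\bigcap_sV^s$. By regularity for the Neumann problem, the orthogonal projection $\Pi$ onto $V$ is bounded on every $H^s$. It commutes with the reflections, so on symmetric fields it agrees with the corresponding projection on $[0,1]\times\Omega$.

Finally, let $\langle k\rangle=k+1$. A sequence $(w_k)$ is *rapid* if $|w_k|_s=O(\langle k\rangle^{-p})$ for all $s$ and $p$. It *converges rapidly* if $w_k-w_\infty$ is rapid for some smooth $w_\infty$.

## 3. Algorithm

### 3.1 FISTA for MFP

Fix $\omega_0=0$ and any numbers $\omega_k\in[0,1]$ for $k\ge1$. This includes the FISTA weights and the unaccelerated method. For any sequence, write $\hat w_k=w_k+\omega_k(w_k-w_{k-1})$. With a step size $\eta>0$, the continuous iteration is

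$$z^{(k+1)}=\operatorname{Proj}_{\mathcal C}\big(\hat z^{(k)}-\eta Y'(\hat z^{(k)})\big), \tag{3.1}$$

where the projection is taken in $L^2$.

### 3.2 Discretization

Divide the $d$-th axis of $[0,1]\times\Omega$ into $n_d\ge2$ intervals of length $\Delta_d$. Put $h=\max_d\Delta_d$ and $|\Delta|=\prod_d\Delta_d$. A face array $Z=(Z_0,\dots,Z_D)$ stores $Z_d$ at the centers of the faces normal to the $d$-th axis. It is *admissible* if its boundary entries are the point values of $\rho_0,\rho_1$ at $t=0,1$, and zero on the lateral boundary. The operators $R$ and $R_c$ sample a function on the faces and at the cell centers.

The $d$-th component of the cell array $\mathcal AZ$ is the mean of the two adjacent values of $Z_d$, and $\operatorname{Div}Z$ is the centered divergence. Applied to cell arrays, $\mathcal A^*$ and $\operatorname{Grad}$ give the mean and the centered difference on interior faces, and zero on boundary faces. The norm $\|\cdot\|_2$ is $|\Delta|^{1/2}$ times the Euclidean norm.

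The projection step of [20] is $\operatorname{Proj}_hZ=Z-\operatorname{Grad}\operatorname{Lap}^{-1}\operatorname{Div}Z$, where $\operatorname{Lap}=\operatorname{Div}\operatorname{Grad}$ is inverted on the complement of the constants. It is the orthogonal projection of admissible arrays onto

$$\mathcal C_h=\{Z\text{ admissible}:\ \operatorname{Div}Z\text{ is constant}\}.$$

The constant is zero when the sampled endpoint masses agree. The discrete iteration is

$$Z^{(k+1)}=\operatorname{Proj}_h\big(\hat Z^{(k)}-\eta\mathcal A^*Y'(\mathcal A\hat Z^{(k)})\big),\qquad Z^{(0)}=Rz^{(0)}, \tag{3.2}$$

and the error is $E^{(k)}=Z^{(k)}-Rz^{(k)}$.

Let $V_h$ be the space of divergence-free arrays with zero boundary entries, and let $\Pi_h$ be the orthogonal projection onto it. The nonzero eigenvalues of $-\operatorname{Lap}$ are at least $\min_d4n_d^2\sin^2(\pi/2n_d)\ge4$. Hence, for admissible $Z,Z'$ and any constant $c$,

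$$\operatorname{Proj}_hZ-\operatorname{Proj}_hZ'=\Pi_h(Z-Z'),\qquad \Pi_h\operatorname{Grad}=0,\qquad \|\operatorname{Proj}_hZ-Z\|_2\le\tfrac12\|\operatorname{Div}Z-c\|_2. \tag{3.3}$$

On arrays $W$ with zero boundary entries, $\mathcal A$ has adjoint $\mathcal A^*$. The sine basis shows that its singular values are $\cos(i\pi/2n_d)$ for $1\le i<n_d$. Therefore

$$\big(\min_d\Delta_d\big)\|W\|_2\le\|\mathcal AW\|_2\le\|W\|_2. \tag{3.4}$$

## 4. Convergence

Our assumptions concern only the continuous problem and the continuous iteration.

**Assumption 4.1.** Case (S) or (T) holds. The data $\rho_0,\rho_1,Q$ are smooth and symmetric, and (1.1) has a smooth symmetric minimizer $z^*$ with $\rho^*>0$ on $\mathcal M$. The step size satisfies $\eta\Lambda<1$, where $\Lambda$ is the maximum over $\mathcal M$ of the largest eigenvalue of $H:=Y''(z^*)$.

**Assumption 4.2.** The initial guess $z^{(0)}\in\mathcal C$ is smooth and symmetric, $\hat\rho^{(k)}>0$ on $\mathcal M$ for all $k$, and $z^{(k)}\to z^*$ uniformly. In case (T), the sequence $z^{(k)}$ is also bounded in $H^{4D+30}$.

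**Remark 4.3.** For OT, the minimizer in Assumption 4.1 exists for all smooth symmetric positive densities of equal mass. Indeed, the optimal map between smooth positive densities on a flat torus is a diffeomorphism $x+\nabla\psi$ with $\psi$ smooth and $I+\nabla^2\psi>0$ [8]. It commutes with the reflections by uniqueness, and displacement interpolation gives $z^*$. For classical solutions with an entropy cost, see [17].

We can now state the main theorem. For $\alpha\in\mathbb N^{D+1}$, write $\Delta^{2\alpha}=\prod_d\Delta_d^{2\alpha_d}$.

**Theorem 4.4.** *Let Assumptions 4.1 and 4.2 hold. There are grid-independent fields $\zeta^{(k)}_\alpha$, with $\zeta^{(k)}_0=z^{(k)}$ and $\sup_k|\zeta_\alpha^{(k)}|_s<\infty$ for all $\alpha$ and $s$, with the following property.*

*Given $\gamma>1$, $b>0$ and an integer $n\ge0$, there are $C,h_0>0$ such that, on every grid with $h\le h_0$ and $\min_d\Delta_d\ge h^\gamma$, the iterates (3.2) are well defined and*

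$$\Big\|Z^{(k)}-\sum_{|\alpha|\le n}\Delta^{2\alpha}R\zeta^{(k)}_\alpha\Big\|_\infty\le Ch^{2n+2}\qquad\begin{cases}\text{for all }k\ge0&\text{in case (S)},\\ \text{for all }0\le k\le h^{-b}&\text{in case (T)}.\end{cases} \tag{4.1}$$

*In particular, in this range of $k$,*

$$\|E^{(k)}\|_\infty\le Ch^2,\qquad\text{with }C\text{ independent of }k\text{ and of the grid}. \tag{4.2}$$

*If $\rho_0\ne\rho_1$, there is no $k\ge1$ for which the right side of (4.2) can be replaced by $o(h^2)$.*

The next theorem supplies initial guesses that satisfy Assumption 4.2.

**Theorem 4.5.** *Let Assumption 4.1 hold. Put $s_*=D+1$ in case (S) and $s_*=2(D+9)^2$ in case (T).*

*(a) There is $\delta>0$ such that every smooth symmetric $z^{(0)}\in\mathcal C$ with $|z^{(0)}-z^*|_{s_*}\le\delta$ satisfies Assumption 4.2.*

*(b) Under Assumption 4.2, $z^{(k)}$ converges rapidly to $z^*$. In case (S) there is $\vartheta<1$ such that $|z^{(k)}-z^*|_s\le C_s\vartheta^k$ for every $s$.*

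**Corollary 4.6.** *In the setting and range of Theorem 4.4, for every $p$,*

$$\|Z^{(k)}-Rz^*\|_\infty\le\begin{cases}C(h^2+\vartheta^k)&\text{in case (S)},\\ C_p(h^2+\langle k\rangle^{-p})&\text{in case (T)}.\end{cases}$$

*Thus accuracy $O(h^2)$ is reached after $O(\log(1/h))$ iterations in case (S), and after $O(h^{-\varepsilon})$ iterations, for any $\varepsilon>0$, in case (T).*

*Proof.* Add (4.2) to the bound on $|z^{(k)}-z^*|_\infty$ from Theorem 4.5(b). ∎

The proofs rest on five lemmas. Four concern the iteration linearized at $z^*$, and the fifth constructs the fields $\zeta^{(k)}_\alpha$. Assumption 4.1 is in force throughout this section.

### 4.1 The linearized iteration

Optimality of $z^*$ gives $\Pi Y'(z^*)=0$. The operator $B=\Pi H$ on the complexification of $V$ is self-adjoint, with $0\le B\le\Lambda$.

Let $X(t,y)$ be the flow on $\mathbb T$ of $v^*=m^*/\rho^*$, with $X(0,y)=y$. Then $\Psi(t,y)=(t,X(t,y))$ is a diffeomorphism of $\mathcal M$. Put $J=\det d\Psi$, and associate to $w$ the field $u=(u^t,u^y)$ defined by

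$$w\circ\Psi=J^{-1}d\Psi\,u.$$

Since $\int w\cdot\nabla\psi=\int u\cdot\nabla(\psi\circ\Psi)$, this is an isomorphism of each $V^s$. It transforms the forms $\int w\cdot\bar w$ and $\int Hw\cdot\bar w$ into $\int Gu\cdot\bar u$ and $\int Ku\cdot\bar u$. Here $G=J^{-1}d\Psi^\top d\Psi$ and, by (2.1),

$$K=\begin{pmatrix}K^t&0\\0&K^y\end{pmatrix},\qquad K^t=\frac{F''(\rho^*\circ\Psi)}{J},\qquad K^y=\frac{d_yX^\top d_yX}{J\,\rho^*\circ\Psi}.$$

The matrices $G$ and $K^y$ are positive definite, and $K^t$ is either positive everywhere or identically zero. Consequently every derivative of $K$ satisfies the pointwise bound

$$|(\partial^\beta K)u\cdot\bar u'|\le C_\beta(Ku\cdot\bar u)^{1/2}(Ku'\cdot\bar u')^{1/2}, \tag{4.3}$$

and likewise for $G$. This bound is the purpose of the change of variables.

Let $G^y$ be the spatial block of $G$. Choose $\mu_0>0$ with $K^y\ge\mu_0G^y$, and with $K\ge\mu_0G$ in case (S). The numerical range of $B$ lies in the interval $\mathcal I$, where $\mathcal I=[\mu_0,\Lambda]$ in case (S) and $\mathcal I=[0,\Lambda]$ in case (T).

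**Lemma 4.7.** *(i) Let $\Sigma\subset\mathbb C$ be compact and disjoint from $[\mu_0,\Lambda]$. For nonzero $\lambda\in\Sigma\setminus\mathcal I$, put $\kappa=\sup_{\mu\in\mathcal I}(\mu+|\lambda|)/|\mu-\lambda|$. Then*

$$|(B-\lambda)^{-1}f|_s\le C_{s,\Sigma}\,\frac{\kappa}{|\lambda|}\big(|f|_s+\kappa^s|f|_0\big),\qquad f\in V^s.$$

*(ii) $B$ is injective, its range contains $V^2$, and $|B^{-1}f|_s\le C_s|f|_{s+2}$ for $f\in V^{s+2}$.*

*Proof.* With $\tilde f=d\Psi^\top(f\circ\Psi)$, the equation $(B-\lambda)w=f$ becomes

$$(K-\lambda G)u=\tilde f+\nabla\phi,\qquad u\in V. \tag{4.4}$$

(i) Put $[u]^2=\int(K+|\lambda|G)u\cdot\bar u$. The definition of $\kappa$ gives

$$[u]^2\le\kappa\Big|\int(K-\lambda G)u\cdot\bar u\Big|\qquad(u\in V).$$

Translations in $y$ preserve $V$. We may therefore apply $\partial_y^\beta$ to (4.4) and test with $\partial_y^\beta u$, using difference quotients for the justification. By (4.3) and $|u|_0\le C|\lambda|^{-1/2}[u]$,

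$$[\partial_y^\beta u]\le C\kappa\Big(|\lambda|^{-1/2}|f|_{|\beta|}+\sum_{\beta'<\beta}[\partial_y^{\beta'}u]\Big).$$

Induction and interpolation, with $\kappa\ge1$, yield

$$\sum_{|\beta|\le s}|\partial_y^\beta u|_0\le\frac{C\kappa}{|\lambda|}\sum_{r\le s}\kappa^{s-r}|f|_r\le\frac{C\kappa}{|\lambda|}\big(|f|_s+\kappa^s|f|_0\big).$$

It remains to recover the time derivatives. We have $\partial_tu^t=-\operatorname{div}_yu^y$. Next, insert (4.4) into the identity $\partial_t\nabla_y\phi=\nabla_y\partial_t\phi$. This expresses $(K^y-\lambda G^y)\partial_tu^y$ as a linear combination of $u$, $\nabla_yu$ and $\nabla\tilde f$ with smooth coefficients. Since $\mu_0G^y\le K^y\le\Lambda G^y$, the matrix $(K^y-\lambda G^y)^{-1}$ and its derivatives are bounded uniformly for $\lambda\in\Sigma$. Induction on the number of time derivatives gives

$$|u|_s\le C\Big(\sum_{|\beta|\le s}|\partial_y^\beta u|_0+|f|_s\Big),$$

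which proves (i).

(ii) In case (S), apply (i) in the Cauchy integral for $B^{-1}$ on a fixed contour around $\mathcal I$. In case (T) we have $K^t=0$, and we solve (4.4) with $\lambda=0$ by setting

$$\phi=\phi_0(y)-\int_0^t\tilde f^t,\qquad u^y=(K^y)^{-1}(\tilde f^y+\nabla_y\phi),\qquad u^t=-\int_0^t\operatorname{div}_yu^y.$$

The remaining condition $u^t(1,\cdot)=0$ is the uniformly elliptic equation on $\mathbb T$

$$\operatorname{div}_y\Big(\Big(\int_0^1(K^y)^{-1}dt\Big)\nabla_y\phi_0\Big)=-\operatorname{div}_y\int_0^1(K^y)^{-1}\Big(\tilde f^y-\nabla_y\int_0^t\tilde f^t\Big)dt.$$

Hence $\phi_0\in H^{s+2}$, $u^y\in H^{s+1}$ and $u^t\in H^s$, with norms bounded by $C|f|_{s+2}$. Finally, a self-adjoint operator with dense range is injective. ∎

Define polynomials $q_{k,j}(\lambda)$ by

$$q_{j-1,j}=0,\qquad q_{j,j}=1,\qquad q_{k+1,j}=(1-\eta\lambda)\big(q_{k,j}+\omega_k(q_{k,j}-q_{k-1,j})\big)\quad(k\ge j).$$

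The solution of $e_{k+1}=(I-\eta B)\hat e_k+f_{k+1}$ with $e_0=f_0$ is then

$$e_k=\sum_{j=0}^kq_{k,j}(B)f_j. \tag{4.5}$$

From now on $\ell=k-j+1$.

**Lemma 4.8.** *Let $\eta\lambda=\sin^2\theta$, with $\theta$ in a compact subset of the strip $|\operatorname{Re}\theta|<\pi/2$. Put $\chi=|\cos\theta|e^{|\operatorname{Im}\theta|}$. Then*

$$|q_{k,j}(\lambda)|\le C\ell\max(1,\chi)^{\ell-1},\qquad |\sin\theta|\,|q_{k,j}(\lambda)|\le C\chi^{\ell-1}.$$

*For real $\theta$, we have $\chi=(1-\eta\lambda)^{1/2}$.*

*Proof.* Omit the index $j$ and put $d_k=q_k-q_{k-1}$. The recurrence is equivalent to

$$d_{k+1}\cos\theta\pm iq_{k+1}\sin\theta=e^{\pm i\theta}\cos\theta\,\big(\omega_kd_k\cos\theta\pm iq_k\sin\theta\big).$$

Add the squared moduli of the two identities. By the parallelogram law and $0\le\omega_k\le1$, the quantity $|d_k\cos\theta|^2+|q_k\sin\theta|^2$ is multiplied by at most $\chi^2$ at each step. It is bounded at $k=j$, which gives the second estimate. Summing the resulting bounds on $d_j,\dots,d_k$ gives the first. ∎

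**Lemma 4.9.** *For all integers $s,p\ge0$ and all $f\in V^\infty$,*

$$|q_{k,j}(B)f|_s\le C_s\ell^2\big(|f|_s+\ell^{s/2}|f|_0\big), \tag{4.6}$$

$$|q_{k,j}(B)f|_0\le C_p\ell^{1-p}|f|_{2p}. \tag{4.7}$$

*In case (S) there is $\vartheta_0<1$ such that $|q_{k,j}(B)f|_s\le C_s\vartheta_0^\ell|f|_s$ for all $s$.*

*Proof.* In case (S), we have $\chi<1$ and $\sin\theta\ne0$ on $\mathcal I$, and hence on a fixed contour close to $\mathcal I$. The Cauchy integral on that contour and Lemmas 4.7(i) and 4.8 give the geometric bound. It implies the other two bounds.

Consider case (T). For $p=0$, (4.7) follows from Lemma 4.8 and the spectral theorem. For $p\ge1$, use $|B^{-p}f|_0\le C|f|_{2p}$ together with

$$\lambda^p|q_{k,j}(\lambda)|\le C\lambda^{p-1/2}(1-\eta\lambda)^{(\ell-1)/2}\le C\ell^{1/2-p}\qquad(0\le\lambda\le\Lambda).$$

For (4.6), choose $\theta_*\in(0,\pi/2)$ with $\sin^2\theta_*>\eta\Lambda$. Let $\theta=\theta_1+i\theta_2$ run along the parabola

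$$\theta_2=\tfrac1{10}\big(\theta_1^2+\ell^{-1}\big),\qquad|\theta_1|\le\theta_*,$$

and along the two vertical segments joining its ends to $\pm\theta_*$. Then $\lambda=\eta^{-1}\sin^2\theta$ describes a closed contour $\Gamma_\ell$ that winds once around $[0,\Lambda]$. The closure of $\bigcup_\ell\Gamma_\ell$ is compact and meets $[0,\Lambda]$ only at $0$, so it can serve as $\Sigma$ in Lemma 4.7. We need three estimates on $\Gamma_\ell$.

First, $|\cos\theta|^2=1-\sin^2\theta_1+\sinh^2\theta_2$, and $\sinh^2\theta_2\le\theta_2$ on the path. Therefore

$$\log\chi^2\le-\frac4{\pi^2}\theta_1^2+3\theta_2\le\frac3{10\ell},$$

and Lemma 4.8 gives $|q_{k,j}|\le C\ell$.

Second, $|\mu-\lambda|\ge(\mu+|\lambda|)\,|\operatorname{Im}\sqrt\lambda|/|\sqrt\lambda|$ for $\mu\ge0$. On the parabola this gives $\kappa\le C|\theta|/\theta_2\le C\ell^{1/2}$. On the vertical segments $\lambda$ stays away from $[0,\Lambda]$, so $\kappa\le C$.

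Third, $\int_{\Gamma_\ell}|d\lambda|/|\lambda|\le C\int|d\theta|/|\theta|\le C\log(\ell+1)$.

The Cauchy integral and Lemma 4.7(i) now bound $|q_{k,j}(B)f|_s$ by $C\ell^{3/2}\log(\ell+1)\,(|f|_s+\ell^{s/2}|f|_0)$. This implies (4.6). ∎

**Lemma 4.10.** *Let $(L_k)$ be a rapid sequence of matrix fields, and let $(f_k)\subset V^\infty$ be rapid. If $e_0\in V^\infty$ and*

$$e_{k+1}=(I-\eta B)\hat e_k+\Pi L_k\hat e_k+f_{k+1},$$

*then $(e_k)$ is rapid.*

*Proof.* Fix $s$ and put $a_k=\max_{j\le k}\langle j\rangle^{-2-s/2}|e_j|_s$. By (4.5) and (4.6),

$$a_k\le C+C\sum_{j<k}\langle j\rangle^{2+s/2}\|L_j\|_{C^s}\,a_j.$$

Gronwall's inequality shows that $a_k$ is bounded. So $e_k$ grows at most polynomially in each $H^s$, and the total forcing $\Pi L_k\hat e_k+f_{k+1}$ is rapid. By (4.5) and (4.7), $|e_k|_0=O(\langle k\rangle^{1-p})$ for every $p$. Interpolation with the polynomial bounds completes the proof. ∎

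### 4.2 The continuous iteration

**Proof of Theorem 4.5.** The errors $e_k=z^{(k)}-z^*$ belong to $V^\infty$ as long as the iteration is defined, and they satisfy

$$e_{k+1}=(I-\eta B)\hat e_k+\mathcal N_k,\qquad\mathcal N_k=-\eta\Pi\big(Y'(z^*+\hat e_k)-Y'(z^*)-H\hat e_k\big).$$

Suppose that the values of $z^*$ and $\hat z^{(k)}$ lie in a fixed compact convex subset of $\{\rho>0\}$. The Moser product and composition estimates [19, Chapter 13, §3], applied to a smooth function that vanishes to second order at $\hat e_k=0$, give

$$|\mathcal N_k|_s\le C_s|\hat e_k|_\infty|\hat e_k|_s. \tag{4.8}$$

Such a compact set exists under Assumption 4.2. One also exists as long as $|\hat e_k|_\infty\le\frac12\min\rho^*$.

*Step 1: case (S).* Fix $\vartheta\in(\vartheta_0,1)$ and put $a_k=\max_{j\le k}\vartheta^{-j}|e_j|_s$. By (4.5), (4.8) and Lemma 4.9,

$$\vartheta^{-k}|e_k|_s\le C|e_0|_s+C\sum_{j<k}(\vartheta_0/\vartheta)^{k-j}|\hat e_j|_\infty\,a_j.$$

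Under Assumption 4.2, $|\hat e_j|_\infty\to0$. The terms beyond some fixed index then contribute at most $\frac12a_{k-1}$, so $a_k$ is bounded. This proves (b).

For $s=D+1$, the same inequality gives $a_k\le C|e_0|_s+Ca_{k-1}^2$. If $|e_0|_s$ is small, induction keeps $a_k$ small. Hence the density stays positive and $e_k\to0$ uniformly, which proves (a).

*Step 2: two estimates in case (T).* For any $s$, put

$$a_k=\max_{j\le k}\langle j\rangle^{-2}\big(\langle j\rangle^{-s/2}|e_j|_s+|e_j|_0\big).$$

Use (4.5), together with (4.6) and (4.8) at the indices $s$ and $0$. This gives

$$a_k\le C|e_0|_s+C\sum_{j<k}\langle j\rangle^2|\hat e_j|_\infty\,a_j. \tag{4.9}$$

Next let $p\ge D+7$ be an integer and $s=2(p+2)^2$. Suppose that, for $j<k$,

$$|e_j|_0\le\varepsilon\langle j\rangle^{-p},\qquad|e_j|_s\le\varepsilon\langle j\rangle^{2+s/2}. \tag{4.10}$$

For $r\le2p+4$ we have $(p+2)r/s\le1$, so interpolation gives $|\hat e_j|_r\le C\varepsilon\langle j\rangle^{1-p+r/2}$. Taking $r=D+1$ and $r=2p+4$, and using (4.8), we get

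$$|\hat e_j|_\infty\le C\varepsilon\langle j\rangle^{-6},\qquad|\mathcal N_j|_{2p+4}\le C\varepsilon^2\langle j\rangle^{-3},\qquad|\mathcal N_j|_0\le C\varepsilon^2\langle j\rangle^{-p-6}. \tag{4.11}$$

In (4.5), apply (4.7) with exponent $p+2$ to the terms with $j\le k/2$, and with exponent $0$ to the other terms. The result is

$$|e_k|_0\le C\big(|e_0|_s+\varepsilon^2\big)\langle k\rangle^{-p-1}. \tag{4.12}$$

*Step 3: a criterion for rapid convergence.* Suppose that the iteration is defined for all $k$ and that

$$|e_k|_0=O(\langle k\rangle^{-D-7}),\qquad|\hat e_k|_\infty=O(\langle k\rangle^{-6}). \tag{4.13}$$

Then (4.9) and Gronwall's inequality give $|e_k|_s=O(\langle k\rangle^{2+s/2})$ for every $s$. Apply (4.12) successively with $p=D+7,D+8,\dots$, each time with a sufficiently large $\varepsilon$. This shows that $|e_k|_0$ decays faster than every power, and interpolation shows that $(e_k)$ is rapid.

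*Step 4: proof of (a) in case (T).* Take $p=D+7$, so that $s=s_*$. Let $\varepsilon$ be small and $|e_0|_s\le\varepsilon^2$. If (4.10) holds for $j<k$, then (4.11) keeps $\hat\rho^{(j)}\ge\frac12\min\rho^*$. Inequality (4.9) gives $a_k\le C\varepsilon^2$, and (4.12) gives $|e_k|_0\le C\varepsilon^2\langle k\rangle^{-p-1}$. For small $\varepsilon$, these imply (4.10) at $j=k$. Thus (4.13) holds, and Step 3 yields Assumption 4.2.

*Step 5: proof of (b) in case (T).* We derive (4.13) from Assumption 4.2. Let $s=4D+30$, and put

$$g_k=z^{(k+1)}-\hat z^{(k)}=-\eta\Pi Y'(\hat z^{(k)}),\qquad\mathcal E_k=\mathcal Y(z^{(k)})-\mathcal Y(z^*)+\frac1{2\eta}|e_k-e_{k-1}|_0^2\ge0.$$

In this step $\mathcal Y$ is integrated over $\mathcal M$. Fix $\Lambda'\in(\Lambda,1/\eta)$. For large $k$, $Y''\le\Lambda'$ on the segment from $\hat z^{(k)}$ to $z^{(k+1)}$. Taylor's formula and convexity then give

$$\mathcal Y(z^{(k+1)})\le\mathcal Y(z^{(k)})-\frac1\eta\int g_k\cdot(\hat z^{(k)}-z^{(k)})-\Big(\frac1\eta-\frac{\Lambda'}2\Big)|g_k|_0^2.$$

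Expanding $|z^{(k+1)}-z^{(k)}|_0^2$ and using $\omega_k\le1$, we obtain $\mathcal E_{k+1}\le\mathcal E_k-c|g_k|_0^2$ with $c>0$.

By Lemma 4.7(ii) and the $H^s$ bound,

$$|\hat e_k|_0^2=\int B\hat e_k\cdot B^{-1}\hat e_k\le C|B\hat e_k|_0|\hat e_k|_2\le C|B\hat e_k|_0|\hat e_k|_0^{1-2/s}.$$

Interpolation also gives $|\hat e_k|_\infty\le C|\hat e_k|_0^{3/4}$. Since $\eta B\hat e_k=\mathcal N_k-g_k$, it follows that

$$|\hat e_k|_0^{1+2/s}\le C|g_k|_0+C|\hat e_k|_0^{7/4}.$$

For large $k$ the last term is absorbed by the left side. With $\nu=s/(s+2)$ and $e_{k+1}=\hat e_k+g_k$, we get

$$|e_{k+1}|_0\le C|g_k|_0^\nu\le C(\mathcal E_k-\mathcal E_{k+1})^{\nu/2}. \tag{4.14}$$

Optimality of $z^*$ gives $\mathcal E_{k+2}\le C(|e_{k+1}|_0^2+|e_{k+2}|_0^2)$. Two applications of (4.14) therefore yield

$$\mathcal E_{k+2}^{1+2/s}\le C(\mathcal E_k-\mathcal E_{k+2}).$$

As long as $\mathcal E_{k+2}>0$, this implies $\mathcal E_{k+2}^{-2/s}-\mathcal E_k^{-2/s}\ge c'>0$. One uses the mean value theorem if $\mathcal E_{k+2}\ge\mathcal E_k/2$, and boundedness of $\mathcal E_k$ otherwise. Hence $\mathcal E_k=O(k^{-s/2})$.

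By (4.14), $|e_k|_0=O(k^{-s\nu/4})$, and $s\nu/4\ge(s-2)/4=D+7$. Together with $|\hat e_k|_\infty\le C|\hat e_k|_0^{3/4}$, this gives (4.13). ∎

### 4.3 The discrete iteration

We now impose Assumption 4.2 as well.

**Lemma 4.11.** *There are smooth symmetric fields $\zeta^{(k)}_\alpha$, converging rapidly as $k\to\infty$, with $\zeta_0^{(k)}=z^{(k)}$ and the following property. For every $N\ge1$, the arrays*

$$S^{(k)}=\sum_{|\alpha|<N}\Delta^{2\alpha}R\zeta^{(k)}_\alpha$$

*are admissible, $S^{(0)}=Z^{(0)}$, and, for small $h$,*

$$\big\|S^{(k+1)}-\operatorname{Proj}_h\big(\hat S^{(k)}-\eta\mathcal A^*Y'(\mathcal A\hat S^{(k)})\big)\big\|_2+\big\|S^{(k+1)}-\operatorname{Proj}_hS^{(k+1)}\big\|_2\le C_Nh^{2N}. \tag{4.15}$$

*The constant is independent of $k$, and (4.15) also holds in the limit $k\to\infty$.*

*Proof.* The two-point mean and the centered difference in direction $d$ have the formal Taylor series

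$$\mathsf A_d=\cosh\Big(\frac{\Delta_d\partial_d}2\Big)=1+\frac{\Delta_d^2}8\partial_d^2+\cdots,\qquad\mathsf D_d=\frac2{\Delta_d}\sinh\Big(\frac{\Delta_d\partial_d}2\Big)=\partial_d+\frac{\Delta_d^2}{24}\partial_d^3+\cdots.$$

We seek formal series $\boldsymbol\zeta^{(k)}=\sum\Delta^{2\alpha}\zeta^{(k)}_\alpha$, $\boldsymbol\phi^{(k)}=\sum\Delta^{2\alpha}\phi^{(k)}_\alpha$ and $\mathbf c^{(k)}=\sum\Delta^{2\alpha}c^{(k)}_\alpha$, where the $c_\alpha^{(k)}$ are constants, such that

$$\begin{aligned}\boldsymbol\zeta^{(k+1)}_d&=\hat{\boldsymbol\zeta}^{(k)}_d-\eta\,\mathsf A_dY_d\big(\mathsf A_0\hat{\boldsymbol\zeta}^{(k)}_0,\dots,\mathsf A_D\hat{\boldsymbol\zeta}^{(k)}_D,x\big)+\mathsf D_d\boldsymbol\phi^{(k+1)},\qquad0\le d\le D,\\ \sum_d\mathsf D_d\boldsymbol\zeta^{(k+1)}_d&=\mathbf c^{(k+1)}.\end{aligned} \tag{4.16}$$

For $\alpha\ne0$ we require that $\zeta_\alpha^{(0)}=0$, and that the time component of $\zeta^{(k)}_\alpha$ vanish at $t=0,1$. All $\phi_\alpha^{(k)}$ are normalized to have mean zero.

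At order zero, (4.16) is the iteration (3.1), with $c_0^{(k)}=0$. By Theorem 4.5(b), both $z^{(k)}$ and $\phi^{(k)}_0$ converge rapidly.

Let $\alpha\ne0$, and suppose that the coefficients of lower order have been constructed and converge rapidly. With $H_k=Y''(\hat z^{(k)})$, the equations of order $\alpha$ are

$$\zeta^{(k+1)}_\alpha=(I-\eta H_k)\hat\zeta^{(k)}_\alpha+\nabla\phi^{(k+1)}_\alpha+f^{(k)},\qquad\operatorname{div}\zeta^{(k+1)}_\alpha=g^{(k+1)}+c_\alpha^{(k+1)}.$$

The terms $f^{(k)}$ and $g^{(k)}$ are polynomials in derivatives of lower-order coefficients, with factors that are smooth functions of $(\hat z^{(k)},x)$. Hence they converge rapidly.

For $k\ge1$, let $-c_\alpha^{(k)}$ be the mean of $g^{(k)}$. Let $\xi^{(k)}$ be the gradient of a solution of the homogeneous Neumann problem, so that $\operatorname{div}\xi^{(k)}=g^{(k)}+c^{(k)}_\alpha$. Put $\xi^{(0)}=0$. The sequence $\xi^{(k)}$ converges rapidly. Define $\zeta_\alpha^{(k)}=\xi^{(k)}+e_k$, where $e_0=0$ and

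$$e_{k+1}=(I-\eta B)\hat e_k+\eta\Pi(H-H_k)\hat e_k+f_{k+1},\qquad f_{k+1}=\Pi\big((I-\eta H_k)\hat\xi^{(k)}+f^{(k)}\big).$$

The forcing $f_k$ converges rapidly to some $f_\infty\in V^\infty$. By Lemma 4.7(ii), $e_\infty=(\eta B)^{-1}f_\infty$ belongs to $V^\infty$. Lemma 4.10 applies to $e_k-e_\infty$ and shows that this difference is rapid.

By construction, $\Pi$ annihilates $\zeta^{(k+1)}_\alpha-(I-\eta H_k)\hat\zeta^{(k)}_\alpha-f^{(k)}$. This field is therefore a gradient. It defines $\phi_\alpha^{(k+1)}$, which also converges rapidly. All these operations commute with the reflections, so the induction is complete.

Symmetry and the conditions at $t=0,1$ make $S^{(k)}$ admissible. Every stencil used at a cell center or at an interior face lies in $[0,1]\times\Omega$. The coefficients are bounded in every $C^s$ uniformly in $k$, and $\hat\rho^{(k)}$ is bounded below by a positive constant. Taylor's theorem and (4.16) therefore give, uniformly in $k$ and at every grid point,

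$$S^{(k+1)}=\hat S^{(k)}-\eta\mathcal A^*Y'(\mathcal A\hat S^{(k)})+\operatorname{Grad}\Phi^{(k+1)}+O(h^{2N}),\qquad\operatorname{Div}S^{(k+1)}=\text{const}+O(h^{2N}),$$

where $\Phi^{(k)}=\sum_{|\alpha|<N}\Delta^{2\alpha}R_c\phi_\alpha^{(k)}$. Now (3.3) gives (4.15). ∎

**Proof of Theorem 4.4.** In case (S), set $b=\gamma$. Put $\sigma=\gamma(D+1)/2$, so that $\|\cdot\|_\infty\le h^{-\sigma}\|\cdot\|_2$. Fix $N>\max(4b+\sigma,\,2n+2)$, and take $S^{(k)}$ from Lemma 4.11.

*The frozen operator.* Define $B_h=\Pi_h\mathcal A^*Y''(\mathcal AS^{(\infty)})\mathcal A$ on $V_h$. It is symmetric, and for small $h$ it satisfies $0\le B_h\le\Lambda'$ with a fixed $\Lambda'<1/\eta$. Put $w_k=\min(\langle k\rangle,h^{-b})$. We claim that, in the range of $k$ in (4.1),

$$\|q_{k,j}(B_h)\|\le Cw_k,\qquad\sum_{j\le k}\|q_{k,j}(B_h)\|\le Ch^{-3b}. \tag{4.17}$$

In case (T), this follows from the bound $C\ell$ in Lemma 4.8. In case (S), (2.1) and (3.4) give $B_h\ge ch^{2\gamma}$. Lemma 4.8 then yields the additional bound $Ch^{-\gamma}(1-c\eta h^{2\gamma})^{(\ell-1)/2}$, and (4.17) follows for all $k$.

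*Nonlinear stability.* Let $U_k=Z^{(k)}-S^{(k)}$ and $W_k=\Pi_hU_k$, so that $U_0=0$. We prove by induction that

$$\|U_k\|_2\le h^{N+\sigma}. \tag{4.18}$$

Assume (4.18) for the indices $j<k$. Then $\|\hat U_j\|_\infty\le3h^N$. For small $h$, the values of $\mathcal A\hat Z^{(j)}$ and $\mathcal A\hat S^{(j)}$ therefore lie in a fixed compact convex subset of $\{\rho>0\}$. In particular, $Z^{(k)}$ is defined. By (3.3) and (4.15), $\|U_j-W_j\|_2\le Ch^{2N}$ for $j\le k$.

Rapid convergence of the coefficients gives $\|\mathcal A(\hat S^{(j)}-S^{(\infty)})\|_\infty\le\varepsilon_j$, where $\varepsilon_j$ is independent of the grid and $\sum_j\langle j\rangle\varepsilon_j<\infty$. Subtract the recurrence in (4.15) from (3.2), expand $Y'$ about $\mathcal A\hat S^{(j)}$, and apply $\Pi_h$. This gives

$$W_{j+1}=(I-\eta B_h)\hat W_j+f_{j+1},$$

where

$$\|f_{j+1}\|_2\le C\big(\varepsilon_j\|\hat W_j\|_2+\|\hat U_j\|_\infty\|\hat U_j\|_2+h^{2N}\big)\le C\big(\varepsilon_j\|\hat W_j\|_2+h^{2N}\big).$$

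Put $a_k=\max_{j\le k}\|W_j\|_2/w_j$. Formula (4.5) for $B_h$ and the bounds (4.17) give

$$a_k\le Ch^{2N-3b}+C\sum_{j<k}\langle j\rangle\varepsilon_j\,a_j.$$

By Gronwall's inequality, $a_k\le Ch^{2N-3b}$, with $C$ independent of $k$ and of the grid. Hence $\|U_k\|_2\le Ch^{2N-4b}$. Since $N>4b+\sigma$, this proves (4.18) for all $h$ below a threshold independent of $k$.

It follows that $\|Z^{(k)}-S^{(k)}\|_\infty\le h^N$. The terms of $S^{(k)}$ with $|\alpha|>n$ are $O(h^{2n+2})$ uniformly in $k$. This proves (4.1), and (4.2) is the case $n=0$.

*Sharpness.* Fix $k\ge1$, and let $\zeta_{[d]}$ be the coefficient of $\Delta_d^2$ in $\boldsymbol\zeta^{(k)}$. By (4.16), the function

$$\operatorname{div}\zeta_{[d]}+\tfrac1{24}\partial_d^3z^{(k)}_d$$

is constant. Suppose that $\zeta_{[d]}=0$ for every $d\ge1$. Then $z_d^{(k)}$ is periodic and odd in $x_d$ with constant third derivative, so it vanishes. This means $m^{(k)}=0$, and hence $\rho_0=\rho_1$.

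So if $\rho_0\ne\rho_1$, some $\zeta_{[d]}$ is nonzero. Take $\Delta_d=h$ and all other mesh sizes equal to $h/L$, for a large fixed integer $L$. Then (4.1) with $n=1$ gives $\|E^{(k)}\|_\infty\ge ch^2$ for small $h$. ∎

## 5. Minimizers and Less Regular Data

### 5.1 Discrete minimizers

The discrete problem is to minimize $\mathcal Y_h(Z)=|\Delta|\sum_{\text{cells}}Y(\mathcal AZ,x)$ over $\mathcal C_h$. The next result needs no assumption on the iteration.

**Theorem 5.1.** *Let Assumption 4.1 hold and fix $\gamma>1$. On grids with $h$ small and $\min_d\Delta_d\ge h^\gamma$, a discrete minimizer $Z^*$ exists, and*

$$|\mathcal Y_h(Z^*)-\mathcal Y(z^*)|\le Ch^2.$$

*In case (S), the minimizer is unique and $\|Z^*-Rz^*\|_\infty\le Ch^2$. In case (T), every minimizer, with $(\bar P,\bar M)=\mathcal AZ^*$, satisfies*

$$|\Delta|\sum_{\bar P>0}\bar P\,\Big|\frac{\bar M}{\bar P}-v^*\Big|^2\le Ch^4.$$

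*Proof.* The choice $z^{(0)}=z^*$ satisfies Assumption 4.2. Apply Lemma 4.11 with $N$ large, let $\sigma=\gamma(D+1)/2$, and put $S=\operatorname{Proj}_hS^{(\infty)}$. By (4.15), (3.3) and the midpoint rule,

$$\|S-Rz^*\|_\infty\le Ch^2,\qquad\|\Pi_h\mathcal A^*Y'(\mathcal AS)\|_2\le Ch^{2N},\qquad\mathcal Y_h(S)=\mathcal Y(z^*)+O(h^2).$$

In case (S), let $W\in V_h$ with $\|W\|_2\le h^{\sigma+2}$, so that $\|W\|_\infty\le h^2$. By (3.4),

$$\mathcal Y_h(S+W)\ge\mathcal Y_h(S)-Ch^{2N}\|W\|_2+ch^{2\gamma}\|W\|_2^2.$$

For large $N$, the right side exceeds $\mathcal Y_h(S)$ on the boundary of this ball. By convexity, the global minimum is attained inside the ball and only there. The functional is strictly convex on the ball, and the claims follow.

In case (T), let $Z\in\mathcal C_h$ satisfy $\mathcal Y_h(Z)\le\mathcal Y_h(S)$, and write $(\bar P,\bar M)=\mathcal AZ$. Then $\bar P\ge0$. The discrete mass is affine in time, so $|\Delta|\sum\bar P\le C$. Hence $\bar P\le Ch^{-2\sigma}$, and the kinetic energy is bounded. This gives $\|\mathcal AZ\|_2\le Ch^{-\sigma}$, and (3.4) gives $\|Z-S\|_2\le Ch^{-\gamma-\sigma}$. In particular, a minimizer exists by lower semicontinuity.

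Let $\tilde v=v^*+O(h^2)$ be the velocity of $\mathcal AS$. We have the exact identity

$$\mathcal Y_h(Z)-\mathcal Y_h(S)=|\Delta|\sum Y'(\mathcal AS)\cdot\mathcal A(Z-S)+\frac{|\Delta|}2\sum_{\bar P>0}\bar P\,\Big|\frac{\bar M}{\bar P}-\tilde v\Big|^2.$$

Since $Z-S\in V_h$, the first term on the right is $O(h^{2N-\gamma-\sigma})$. For $Z=Z^*$ the left side is nonpositive and the last term is nonnegative, so both are $O(h^{2N-\gamma-\sigma})$. Taking $N$ large proves the claims. ∎

### 5.2 A fixed number of iterations

We finally drop Assumptions 4.1 and 4.2, the symmetry and the condition on the grid. The step size may now depend on the iteration. The hypotheses below are those of [20], with derivatives on the boundary understood as limits from the interior.

**Proposition 5.2.** *Let $z^{(0)}$ satisfy the boundary conditions. Suppose that, for $j\le k$, the fields $z^{(j)}$ and $\hat z^{(j)}-\eta_jY'(\hat z^{(j)})$ are $C^2$ on $[0,1]\times\Omega$. Suppose also that $Y'$ is Lipschitz on a fixed set containing the values of $\hat z^{(j)}$ and $\mathcal A\hat Z^{(j)}$. Then $\|E^{(k)}\|_2\le C_kh^2$.*

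*Proof.* First let $z\in\mathcal C$ be $C^2$. Its array of face averages has zero discrete divergence and differs from $Rz$ by $O(h^2)$. Let $\epsilon_i$ be the point values minus the face averages of $\rho_i$, and add $(1-t)\epsilon_0+t\epsilon_1$ to the time component. The resulting array is admissible, lies within $O(h^2)$ of $Rz$, and has divergence $\epsilon_1-\epsilon_0=O(h^2)$. By (3.3),

$$\|\operatorname{Proj}_hRz-Rz\|_2\le Ch^2.$$

For $j<k$, write $z^{(j+1)}=\hat z^{(j)}-\eta_jg+\nabla\phi$ with $g=Y'(\hat z^{(j)})$. The hypotheses give $g\in C^2$ and $\nabla\phi\in C^2$. Hence

$$Rz^{(j+1)}=R\hat z^{(j)}-\eta_j\mathcal A^*R_cg+\operatorname{Grad}R_c\phi+O(h^2),\qquad\mathcal AR\hat z^{(j)}=R_c\hat z^{(j)}+O(h^2).$$

Apply $\operatorname{Proj}_h$ to the first relation and subtract it from (3.2). The Lipschitz bound gives

$$\|E^{(j+1)}\|_2\le C_j\big(\|\hat E^{(j)}\|_2+h^2\big).$$

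Since $E^{(0)}=0$, the result follows by induction. ∎

## 6. Conclusion

For smooth positive solutions, the staggered FISTA method follows its convergent continuous counterpart to second order in the maximum norm, with a constant independent of the iteration. The order is sharp. The expansion (4.1) also justifies Richardson extrapolation of the iterates.

Two limitations remain. In case (T), we have not proved (4.2) beyond polynomially many iterations, because we have no polynomial lower bound for the discrete Hessian. For the same reason, Theorem 5.1 controls the cost and the velocity of exact OT minimizers, but not their density.

The uniform estimate also requires data whose even extensions are smooth. The convergence test in [20] uses $\rho_0(x)=x+\frac12$, which violates this condition, and it shows only first order in the maximum norm. This suggests that some compatibility at the boundary is necessary.

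## References

1. Y. Achdou, F. Camilli and I. Capuzzo-Dolcetta, Mean field games: numerical methods for the planning problem, *SIAM J. Control Optim.* 50 (2012).
2. E. L. Allgower, K. Böhmer, F. A. Potra and W. C. Rheinboldt, A mesh-independence principle for operator equations and their discretizations, *SIAM J. Numer. Anal.* 23 (1986).
3. A. Attia and T. Koren, Algorithmic instabilities of accelerated gradient descent, arXiv:2102.02167.
4. H. Attouch and J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, *Math. Program.* 116 (2009).
5. A. Beck and M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM J. Imaging Sci.* 2 (2009).
6. J.-D. Benamou and Y. Brenier, A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem, *Numer. Math.* 84 (2000).
7. J. A. Carrillo, K. Craig, L. Wang and C. Wei, Primal dual methods for Wasserstein gradient flows, *Found. Comput. Math.* 22 (2022).
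8. D. Cordero-Erausquin, Sur le transport de mesures périodiques, *C. R. Acad. Sci. Paris Sér. I Math.* 329 (1999).
9. S. Ishida and H. Lavenant, Quantitative convergence of a discretization of dynamic optimal transport using the dual formulation, arXiv:2312.12213.
10. C. Jiang, Gradient-enhanced proximal algorithms for mean field planning on surfaces, arXiv:2609.10370.
11. S. Klainerman and G. Ponce, Global, small amplitude solutions to nonlinear evolution equations, *Comm. Pure Appl. Math.* 36 (1983).
12. H. Lavenant, Unconditional convergence for discretizations of dynamical optimal transport, *Math. Comp.* 90 (2021).
13. A. R. Mészáros and Y. A. P. Osborne, Numerical analysis of first-order mean field games under displacement monotonicity, arXiv:2606.26853.
14. H. Nakamura and N. Saito, On the convergence rates of generalized conditional gradient method for fully discretized mean field games, arXiv:2602.11640.
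15. A. Natale and G. Todeschi, Computation of optimal transport with finite volumes, *ESAIM Math. Model. Numer. Anal.* 55 (2021).
16. N. Papadakis, G. Peyré and E. Oudet, Optimal transport with proximal splitting, *SIAM J. Imaging Sci.* 7 (2014).
17. A. Porretta, Regularizing effects of the entropy functional in optimal transport and planning problems, arXiv:2203.04856.
18. G. Strang, Accurate partial difference methods II. Non-linear problems, *Numer. Math.* 6 (1964).
19. M. E. Taylor, *Partial Differential Equations III: Nonlinear Equations*, 2nd ed., Springer, 2011.
20. J. Yu, R. Lai, W. Li and S. Osher, A fast proximal gradient method and convergence analysis for dynamic mean field planning, *Math. Comp.* 93 (2024), 603–642. Statements quoted here refer to the February 2021 version, arXiv:2102.13260.
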